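\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\tauht{\hat\tau_{\textnormal{ht}}}
\def\tauhaj{\hat\tau_{\textnormal{haj}}}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\pr{\operatorname{pr}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\rss{\textnormal{RSS}}

\title{\bf Minimax covariate balance in cluster-randomized experiments with unequal cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of cluster rerandomization needs many clusters, none of them dominant, and its best criteria need numerical weights for the covariates. We ask how precise any design can be for given cluster sizes, in the worst case over the covariate values, and what prior information it needs. For covariates in a Euclidean ball and a linear mixed model with unrestricted treatment effects, we find the exact minimax mean squared error over all designs and all estimators. It pairs the $k$th largest cluster with the $k$th largest weight, and one design attains it for all weights at once. For arbitrary covariates and fixed potential outcomes, we give a design that uses only a ranking of the covariates. It is within a factor of four of minimax over every class defined by bounds on the uniform errors of the nested linear models. The same design minimizes the worst-case weighted Euclidean imbalance up to a universal constant, for all weights that respect the ranking and all compact covariate spaces closed under permuting, reflecting and shrinking coordinates. These results hold for any numbers of clusters and covariates. With a fixed number of covariates and Lindeberg-type conditions, this design also makes the unadjusted estimator asymptotically normal, with the variance of the regression-adjusted estimator.

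\medskip
\noindent{\bf Key words}: cluster randomization; covariate importance; discrepancy; minimax design; tiers of covariates
\end{abstract}

\section{Introduction}

Experiments that assign whole schools, clinics or villages often have few clusters of very different sizes, so a chance imbalance in the covariates is costly. A common remedy is rerandomization \citep{moulton,mr12,ldr}. \citet{lu} developed its design-based theory for clusters. They compared two ways to express the importance of the covariates, weights in a Euclidean distance and the tiers of \citet{mr15}, and found that optimal weights are better for orthogonalized covariates and small acceptance rates. \citet{schindl} study general quadratic criteria, and \citet{wangli} let the number of covariates grow.

These results rest on normal approximations and compare rerandomization schemes with one another. They leave two questions open. How precise can any design be with the clusters at hand? And are the weights, whose optimal values depend on unknown regression coefficients, needed at all? We answer both in the minimax sense, taking the worst case over the covariate values.

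Let $n_1\ge\cdots\ge n_M$ be the cluster sizes. Each of our answers has the form $\sum_k n_k^2c_k$, where $c_k$ measures what the $k-1$ most important covariates leave unexplained. For covariates in a ball, under a linear mixed model, $c_k$ is the $k$th largest weight, the formula is exact, and the optimal design needs no prior information (Theorem~\ref{thm:exact}). For arbitrary covariates and fixed outcomes, a design based on a ranking is within a factor of four of the best design and estimator that know how fast the approximation errors decrease (Theorem~\ref{thm:adapt}). For the weighted Euclidean distance on a symmetric covariate space, knowing the weights rather than their order gains at most a universal constant (Theorem~\ref{thm:weights}). In contrast, ignoring the ranking can cost the unadjusted estimator a factor of order $M$, and rerandomization can need exponentially many draws to come within a constant factor (Proposition~\ref{prop:limits}).

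Our designs are built from known tools. The first is the Gram--Schmidt walk of \citet{bdgl}, run in order of cluster size. \citet{harshaw} introduced this walk to experimental design, and we refine their phase-by-phase covariance argument. Their bound charges every covariate to the largest cluster, and for equal sizes it already gives the upper bound in Theorem~\ref{thm:exact}. For equal sizes and given weights, the existence of a good allocation is due to \citet{banaszczyk}. Our second design drops balance constraints in order of importance, as in the cube method of \citet{deville}, and takes the sub-isotropic steps of \citet{bg} and \citet{bansal}. Balancing an ordered list of linear forms goes back to \citet{beck}. What is new is the size-ordered risk bounds and the matching lower bounds.

Among other optimality results, \citet{kallus} defines minimax designs through optimization problems. \citet{hull} and \citet{sudijono} obtain sharp minimax results for outcomes restricted by their range. \citet{cytrynbaum} derives rates for smooth outcome models with independently sampled units. \citet{dntt} characterize vector balancing constants of general convex bodies up to polylogarithmic factors; Theorem~\ref{thm:weights} covers fewer bodies but has no such factors and allows unequal sizes.

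We write $\|\cdot\|$ for the Euclidean norm, $A\preceq B$ if $B-A$ is positive semidefinite, and $\diag(U)$ for the diagonal part of $U$. Proofs are in the appendix.

\section{Notation and review for cluster-randomized experiments}

There are $N=\sum_i n_i$ units in $M$ clusters, labelled so that $n_1\ge\cdots\ge n_M$; set $n_i=0$ for $i>M$. Unit $j$ of cluster $i$ has covariates $x_{ij}\in\mathbb R^K$ and potential outcomes $Y_{ij}(1)$ and $Y_{ij}(0)$. Their cluster means are $\bar x_i$ and $\bar Y_i(z)$, and $v_i=n_i\bar x_i$ is the covariate total. Any cluster-level covariate can be included as a total by dividing it equally among the units. The estimand is
\[
\tau=N^{-1}\sum_{i=1}^M n_i\{\bar Y_i(1)-\bar Y_i(0)\}.
\]

A design is a distribution for the treatment indicators $Z_1,\ldots,Z_M$, chosen from the sizes and covariates. Write $s_i=2Z_i-1$. If $\pr(Z_i=1)=e_1=1-e_0\in(0,1)$ for all $i$, the Horvitz--Thompson estimator
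\[
\tauht=N^{-1}\sum_{i=1}^M n_i\{Z_i\bar Y_i(1)/e_1-(1-Z_i)\bar Y_i(0)/e_0\}
\]
is unbiased. With $\mu=e_1-e_0$ and $y_i=e_0\bar Y_i(1)+e_1\bar Y_i(0)$, its error is
\begin{equation}\label{eq:error}
\tauht-\tau=\frac{S}{2e_1e_0N},\qquad S=\sum_{i=1}^M(s_i-\mu)n_iy_i .
\end{equation}
The covariate imbalance is $D=\sum_i(s_i-\mu)v_i$. The Hajek estimator $\tauhaj$ is the difference between the mean outcomes of the treated and control units. In all minimax statements our designs have $e_1=1/2$, and $y_i$ means $\{\bar Y_i(1)+\bar Y_i(0)\}/2$. Competing designs may use any probabilities.

Cluster rerandomization draws complete randomizations until one meets a criterion such as $D^\T AD\le a$. Consider orthogonalized covariates, the $k$th of which explains a fraction $R_k^2$ of the variance. \citet{lu} showed that, with the best diagonal $A$ and a small acceptance rate $\alpha$, the explained fraction that remains as $M\to\infty$ is proportional to $(\prod_kR_k^2)^{1/K}\alpha^{2/K}$, to first order. Their conditions keep $K$ fixed and make every cluster negligible. We impose no such conditions before Section~\ref{sec:reg}.

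\section{Minimax design for covariates in a Euclidean ball}\label{sec:ball}

\subsection{Design}

Take vectors $b_1,\ldots,b_M$ with $\|b_i\|\le\ell_i$, where $\ell_1\ge\cdots\ge\ell_M\ge\ell_{M+1}=0$. The main case is $b_i=v_i$ and $\ell_i=n_i$. The \emph{ordered walk} moves a point $s\in[-1,1]^M$ from the origin to a vertex. Call cluster $i$ undecided while $|s_i|<1$, and repeat the following until no cluster is undecided.
\begin{enumerate}
\item Let the pivot $p$ be the largest undecided index, and let $L$ be the span of the $b_i$ of the other undecided clusters.
\item Choose $u\in\mathbb R^M$, supported on the undecided clusters, such that $u_p=1$ and $\sum_iu_ib_i$ is the projection of $b_p$ onto $L^\perp$.
\item Let $[-\theta^-,\theta^+]$ be the set of $\theta$ with $s+\theta u\in[-1,1]^M$. Move to $s+\theta^+u$ with probability $\theta^-/(\theta^++\theta^-)$, and to $s-\theta^-u$ otherwise.
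\end{enumerate}
There are at most $M$ steps, each requiring one least squares fit. The steps have conditional mean zero, so $e_1=1/2$.

\begin{theorem}\label{thm:cov}
Let $\Pi_p$ be the orthogonal projector onto the span of $b_1,\ldots,b_p$. Under the ordered walk,
\[
\cov\Bigl(\sum_{i=1}^Ms_ib_i\Bigr)\preceq\sum_{p=1}^M(\ell_p^2-\ell_{p+1}^2)\Pi_p .
\]
\end{theorem}

The right-hand side equals $\sum_p\ell_p^2g_pg_p^\T$, where $g_1,g_2,\ldots$ are the Gram--Schmidt orthonormalization of $b_1,b_2,\ldots$, with $g_p=0$ if $b_p$ depends linearly on its predecessors. Thus each cluster contributes only in the direction that the larger clusters do not span.

Following \citet{harshaw}, we can guard against outcomes that are far from linear by enlarging the vectors. Let $\iota_i$ be the $i$th coordinate vector of $\mathbb R^M$.

\begin{corollary}\label{cor:ridge}
Suppose that $\|x_{ij}\|\le1$ and $0<\phi<1$. Run the ordered walk with $b_i=n_i(\phi^{1/2}\iota_i,(1-\phi)^{1/2}\bar x_i)$. For all fixed potential outcomes,
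\[
\var(\tauht)\le\frac4{N^2}\sum_{p=1}^M(n_p^2-n_{p+1}^2)\min_\beta\Bigl\{\frac1\phi\sum_{i\le p}(y_i-\bar x_i^\T\beta)^2+\frac{\|\beta\|^2}{1-\phi}\Bigr\}.
\]
\end{corollary}

Forcing a common $\beta$ in all terms gives the ridge bound of \citet{harshaw} for cluster totals of norm at most $n_1$. Corollary~\ref{cor:ridge} allows a separate fit to the $p$ largest clusters for each $p$.

\subsection{Exact minimax risk}

Let $A\succeq0$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_K$, and set $\lambda_k=0$ for $k>K$. Let $\mathcal P(A,\sigma)$ consist of all fixed covariates with $\|x_{ij}\|\le1$, together with all distributions of the potential outcomes such that
\[
y_i=\bar x_i^\T\beta+\zeta_i,\qquad E(\beta\beta^\T)\preceq A,\qquad E(\zeta_i^2)\le\sigma_i^2,
\]
where $E(\zeta_i\beta)=0$ and $E(\zeta_i\zeta_{i'})=0$ for $i\ne i'$. The treatment effects are unrestricted. The matrix $A$ expresses the importance of the covariates, and the $\sigma_i^2$ can reflect any intracluster correlation.

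\begin{theorem}\label{thm:exact}
For all $M$, $K$, cluster sizes, $A$ and $\sigma$,
\[
\inf_{\textnormal{design},\,\hat\tau}\ \sup_{\mathcal P(A,\sigma)}E(\hat\tau-\tau)^2=\frac4{N^2}\sum_{k=1}^Mn_k^2(\sigma_k^2+\lambda_k),
\]
where the infimum is over all designs and all estimators. The ordered walk with $b_i=v_i$ and the estimator $\tauht$ attain it for all $A$ and $\sigma$ simultaneously. For design-unbiased estimators, the lower bound holds even on the subclass with no treatment effects. Moreover,
\[
\max_{\|x_{ij}\|\le1}\ \min_{s\in\{-1,1\}^M}D^\T AD=\sum_{k=1}^Mn_k^2\lambda_k .
\]
\end{theorem}

In this model, neither knowledge of the weights nor covariate adjustment can lower the worst-case risk. Under independent fair coins, the worst-case covariate term for $\tauht$ is $\lambda_1\sum_kn_k^2$. The covariance bound of \citet{harshaw} gives $n_1^2\sum_k\lambda_k$, which can exceed $\sum_kn_k^2\lambda_k$ by a factor close to $K$. The last identity gives the smallest threshold for which the weighted criterion can always be met when the number of treated clusters is free.

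\begin{remark}
Suppose the totals are orthogonalized, so that $\sum_iv_iv_i^\T=I$, and order the clusters by their leverages $h_i=\|v_i\|^2$. Let the coefficients of a linear outcome have magnitudes $R_1\ge\cdots\ge R_K$ and independent fair signs. By Theorem~\ref{thm:cov}, the ordered walk reduces $E(S^2)$ from $\sum_kR_k^2$, its value under fair coins, to at most $\sum_kR_k^2h_k$. This is a finite-sample counterpart of the geometric mean in Section~2.
\end{remark}

\section{Minimax design with a ranking of the covariates}\label{sec:rank}

\subsection{Design}

Now let the covariates be arbitrary, and list them from most to least important. The \emph{tiered design} starts at $s=(\mu,\ldots,\mu)^\T$. When $m\ge1$ clusters are undecided, let $\mathcal W$ be the space of vectors $u$, supported on those clusters, for which the first $\min(K,\lfloor m/2\rfloor)$ coordinates of $\sum_iu_iv_i$ vanish. Choose a matrix $U\ne0$, depending only on the covariate totals and the undecided set, such that
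\begin{equation}\label{eq:U}
\operatorname{range}(U)\subset\mathcal W,\qquad0\preceq U\preceq2\diag(U).
\end{equation}
We take the orthogonal projector onto $\mathcal W$ if its diagonal entries at the undecided clusters are all at least $1/2$. Otherwise we solve the semidefinite program \eqref{eq:U}, which is feasible by Lemma~\ref{lem:U}. Then $s$ follows a Brownian motion with covariance $U$ until another cluster is decided, and the procedure repeats. The final vertex is the assignment. Since $s$ is a bounded martingale, $\pr(Z_i=1)=e_1$.

\begin{remark}
There is a version with at most $M$ discrete steps. Write $U=\sum_lu_lu_l^\T$ with $u_l\ne0$, and let $\theta_l^\pm$ be the step lengths of Section~3.1 for the direction $u_l$. Choose $l$ with probability proportional to $(\theta_l^+\theta_l^-)^{-1}$ and take step 3. The increment has mean zero and covariance proportional to $U$. Our second-moment bounds use nothing else, so they hold for this version too. The tail bound and the central limit theorem concern the Brownian version.
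\end{remark}

\subsection{Finite-sample risk}

Fix the potential outcomes. Let $\bar x_{i,[k]}$ contain the first $\min(k,K)$ coordinates of $\bar x_i$, and define
\[
\delta_k=\min_\beta\max_i|y_i-\bar x_{i,[k]}^\T\beta|,\qquad
\rss_k=\min_\beta\sum_{i=1}^Mn_i^2(y_i-\bar x_{i,[k]}^\T\beta)^2,
\]
where nothing is subtracted if $k=0$. Put $\Delta_q=\sum_{1\le m\le q}n_m^2\delta_{\lfloor m/2\rfloor}^2$.

\begin{theorem}\label{thm:tier}
Under the tiered design, for all cluster sizes, covariates and potential outcomes:
\begin{itemize}
\item[(i)] $\var(\tauht)\le\Delta_M/(2e_1^2e_0^2N^2)$;
\item[(ii)] for every $0\le k\le K$,
\[
\var(\tauht)\le\frac{2\,\rss_k}{e_1e_0N^2}+\frac{\Delta_{2k-1}}{2e_1^2e_0^2N^2};
\]
\item[(iii)] for $0<\varsigma<1$, with probability at least $1-\varsigma$,
\[
|\tauht-\tau|\le2\{\Delta_M\log(2/\varsigma)\}^{1/2}/(e_1e_0N).
\]
\end{itemize}
\end{theorem}

In part (i), the $m$th largest cluster contributes only what the first $\lfloor m/2\rfloor$ covariates fail to explain. Part (ii) holds for all nested regressions at once. With $k=0$ it shows that, however poor the ranking, the variance is at most twice that under independent assignment.

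Given $\varepsilon_0\ge\cdots\ge\varepsilon_K\ge0$, set $\varepsilon_k=\varepsilon_K$ for $k>K$. Let $\mathcal F(\varepsilon)$ consist of all covariates and fixed potential outcomes with $\delta_k\le\varepsilon_k$ for every $k$. Define
\[
B(\varepsilon)=\frac4{N^2}\sum_{k=1}^Mn_k^2\varepsilon_{k-1}^2 .
\]

\begin{theorem}\label{thm:adapt}
Every design and estimator, even if chosen with knowledge of $\varepsilon$, satisfy
\[
\sup_{\mathcal F(\varepsilon)}E(\hat\tau-\tau)^2\ge B(\varepsilon).
\]
For design-unbiased estimators this holds even on the subclass with no treatment effects. The tiered design with $e_1=1/2$ satisfies, for all $\varepsilon$ simultaneously,
\[
\sup_{\mathcal F(\varepsilon)}E(\tauht-\tau)^2\le4B(\varepsilon).
\]
\end{theorem}

Two extra covariates fix the number of treated clusters and extend the variance bounds to the Hajek estimator.

\begin{corollary}\label{cor:haj}
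Suppose $e_1M$ is an integer and the first covariate is $x_{ij1}=1/n_i$. Then the tiered design treats exactly $e_1M$ clusters. If also $x_{ij2}=1$, then
\[
E(\tauhaj-\tauht)^2\le\frac{3n_1^2}{2e_1^2e_0^2N^2}\max_{i,z}\bar Y_i(z)^2 .
\]
\end{corollary}

\subsection{Comparison with the weighted Euclidean distance criterion}

Let $e_1=1/2$, and suppose the $x_{ij}$ lie in a nonempty compact set $\mathcal X\subset\mathbb R^K$. Call $\mathcal X$ \emph{symmetric} if it is invariant under permutations of the coordinates, and if $x\in\mathcal X$ and $|x_k'|\le|x_k|$ for all $k$ imply $x'\in\mathcal X$. Cubes, $\ell_p$ balls and their subsets of sparse vectors are examples. For weights $w_1\ge\cdots\ge w_K\ge0$, with $w_k=0$ for $k>K$, define
\[
I^*=\max_{x_{ij}\in\mathcal X}\ \min_{s\in\{-1,1\}^M}\sum_kw_kD_k^2,\qquad
d_k=\max_{x\in\mathcal X}\sum_{l\ge k}w_lx_l^2 .
\]
Thus $I^*$ is the worst-case imbalance for an experimenter who knows the weights and searches all $2^M$ allocations.

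\begin{theorem}\label{thm:weights}
For every symmetric $\mathcal X$, all ordered weights and all cluster sizes,
\[
\frac1{151}\sum_{k=1}^Mn_k^2d_k\ \le\ I^*\ \le\ \sup_{x_{ij}\in\mathcal X}E\Bigl(\sum_kw_kD_k^2\Bigr)\ \le\ 4\sum_{k=1}^Mn_k^2d_k,
\]
where the expectation is under the tiered design, which uses neither $\mathcal X$ nor the values of the weights.
\end{theorem}

For the unit ball, $d_k=w_k$, in agreement with Theorem~\ref{thm:exact}. For the cube $[-1,1]^K$, the sum is $\sum_kw_k(n_1^2+\cdots+n_k^2)$. Rescaling the covariates into a ball does not give this result. If the cube lies in $\{x:x^\T Q^{-1}x\le1\}$, then $\tr(Q^{-1})\le1$, so $\sum_kw_kQ_{kk}\ge(\sum_kw_k^{1/2})^2$. For unit sizes, $K=M$ and $w_k=k^{-2}$, every such rescaling therefore gives a bound of order at least $\log^2M$, whereas $I^*$ has order $\log M$.

\begin{proposition}\label{prop:limits}
Let the clusters have equal sizes and let $e_1=1/2$.
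\begin{itemize}
\item[(i)] Let $K=M$ be a power of two, and let $x_{ij}$ be row $i$ of a Hadamard matrix. For any design, let $V_k$ be the mean squared error of $\tauht$ when $Y_{ij}(1)=Y_{ij}(0)=x_{ijk}$. Then
\[
\max_kV_k\ge\frac4M,\qquad\max_k\frac{V_k}{4k/M^2}\ge\frac{2M}{M+1}.
\]
\item[(ii)] Let $M$ be even, and let the covariates indicate $K$ strata of $M/K$ clusters each. Consider cluster rerandomization with any criterion whose acceptance probability $\alpha$ satisfies $12\log\{(2M)^{1/2}/\alpha\}\le K$. For some outcomes $Y_{ij}(1)=Y_{ij}(0)\in\{-1,1\}$ that are constant on strata, $E(\tauht-\tau)^2\ge1/M$. Under the tiered design it is at most $16K/M^2$.
\end{itemize}
\end{proposition}

By part (i), a design that ignores the ranking does no better than fair coins for some outcome equal to a single covariate. Ranking that covariate first gives variance at most $8/M^2$. Also, $4k/M^2$ is $B(\varepsilon)$ for a class containing the $k$th outcome. Hence the factor four in Theorem~\ref{thm:adapt} cannot be lowered below two for $\tauht$ and a design that does not depend on $\varepsilon$. We have not determined the best factor. Part (ii), with $K$ a small fraction of $M$, shows that rerandomization needs an exponentially small acceptance probability to stay within a constant factor of $B(\varepsilon)$.

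\begin{remark}
These conclusions are compatible with those of \citet{lu}, who fix the acceptance rate and the covariates. Our lower bounds take the worst case over the covariates. For a particular covariate matrix, better balance may be possible, and weights may help to find it.
\end{remark}

\section{The tiered design and regression adjustment}\label{sec:reg}

In large experiments, the factor two in Theorem~\ref{thm:tier}(ii) disappears. Let $\widehat{\rss}(z)$ be the residual sum of squares from the least squares fit of the observed outcome totals on $v_i$ in arm $z$. Define
\[
V=\frac{\rss_K}{e_1e_0N^2},\qquad\hat V=\frac1{N^2}\biggl\{\frac{\widehat{\rss}(1)}{e_1^2}+\frac{\widehat{\rss}(0)}{e_0^2}\biggr\}.
\]

\begin{theorem}\label{thm:clt}
Let $K$ be fixed and assume Condition~\ref{cond} in the appendix. Under the tiered design, $(\tauht-\tau)/V^{1/2}$ converges in distribution to $\mathcal N(0,1)$, and $\hat V/V\ge1+o_{\textnormal p}(1)$. Hence the Wald interval based on $\tauht$ and $\hat V$ is asymptotically conservative.
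\end{theorem}

Suppose the first two covariates are those in Corollary~\ref{cor:haj}. Then $\rss_K$ comes from the regression of outcome totals on an intercept, the cluster size and the covariate totals. So $V$ is asymptotically the variance of the adjusted estimator recommended by \citet{su} and \citet{lu}, which is also the limit of cluster rerandomization on these covariates as its threshold tends to zero. The tiered design reaches it with an exactly unbiased estimator. We do not prove normality for growing $K$.

\section{Examples}

\begin{example}
Take $M=20$, $K=8$ and $A=I$ in Theorem~\ref{thm:exact}. With equal sizes, the minimax covariate term is $40\%$ of its worst-case value under fair coins. With four clusters of size $200$ and sixteen of size $50$, it is $170000/200000=85\%$, and no design or estimator can guarantee less. The bound $n_1^2\tr(A)=320000$ is uninformative here.
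\end{example}

\begin{example}
Suppose $\{Y_{ij}(1)+Y_{ij}(0)\}/2=f(t_{ij})$, where $t_{ij}\in[0,1]^d$ and $f$ lies in a H\"older ball of smoothness $\nu$. Use the first $M$ monomials in $t_{ij}$, ranked by degree. Jackson's theorem approximates $f$ uniformly within $O(p^{-\nu})$ by a polynomial of degree less than $p$, so $\delta_{k-1}=O(k^{-\nu/d})$ for $k\le M$. With $e_1=1/2$, Theorem~\ref{thm:adapt} gives
\[
\var(\tauht)=O\Bigl(N^{-2}\sum_kn_k^2k^{-2\nu/d}\Bigr)
\]
for every placement of the units. For equal sizes and $\nu<d/2$, this is $O(M^{-1-2\nu/d})$. The order is minimax: place the clusters on a grid, give them disjoint bumps with heights of order $M^{-\nu/d}$ and independent signs, and apply Lemma~\ref{lem:lower}. For independently sampled units, \citet{cytrynbaum} obtains this exponent by matching when $\nu\le1$ and $d\ge3$, and over the larger Sobolev classes up to logarithmic factors. Here one design covers every H\"older exponent $\nu<d/2$ without logarithms.
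\end{example}

\begin{thebibliography}{99}\small
\bibitem[Banaszczyk(1990)]{banaszczyk} Banaszczyk, W. (1990). A Beck--Fiala-type theorem for Euclidean norms. {\em Eur. J. Combin.}, 11:497--500.
\bibitem[Bansal(2019)]{bansal} Bansal, N. (2019). On a generalization of iterated and randomized rounding. In {\em Proc. 51st ACM Symp. Theory Comput.}
\bibitem[Bansal et~al.(2018)]{bdgl} Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2018). The Gram--Schmidt walk: a cure for the Banaszczyk blues. In {\em Proc. 50th ACM Symp. Theory Comput.}, pp. 587--97.
\bibitem[Bansal and Garg(2017)]{bg} Bansal, N. and Garg, S. (2017). Algorithmic discrepancy beyond partial coloring. In {\em Proc. 49th ACM Symp. Theory Comput.}, pp. 914--26.
\bibitem[Beck and Spencer(1984)]{beck} Beck, J. and Spencer, J. (1984). Integral approximation sequences. {\em Math. Program.}, 30:88--98.
\bibitem[Cytrynbaum(2026)]{cytrynbaum} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
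\bibitem[Dadush et~al.(2018)]{dntt} Dadush, D., Nikolov, A., Talwar, K., and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. In {\em Proc. 59th IEEE Symp. Found. Comput. Sci.}, pp. 1--10.
\bibitem[Deville and Till\'e(2004)]{deville} Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, 91:893--912.
\bibitem[Godambe and Joshi(1965)]{godambe} Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. {\em Ann. Math. Statist.}, 36:1707--22.
\bibitem[Harshaw et~al.(2024)]{harshaw} Harshaw, C., S\"avje, F., Spielman, D.~A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. {\em J. Am. Statist. Assoc.}, 119:2934--46.
\bibitem[Hull(2026)]{hull} Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
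\bibitem[Kallus(2018)]{kallus} Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. {\em J. R. Statist. Soc. B}, 80:85--112.
\bibitem[Li et~al.(2018)]{ldr} Li, X., Ding, P., and Rubin, D.~B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. {\em Proc. Nat. Acad. Sci.}, 115:9157--62.
\bibitem[Lu et~al.(2023)]{lu} Lu, X., Liu, T., Liu, H., and Ding, P. (2023). Design-based theory for cluster rerandomization. {\em Biometrika}, 110(2). arXiv:2207.02540.
\bibitem[Morgan and Rubin(2012)]{mr12} Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. {\em Ann. Statist.}, 40:1263--82.
\bibitem[Morgan and Rubin(2015)]{mr15} Morgan, K.~L. and Rubin, D.~B. (2015). Rerandomization to balance tiers of covariates. {\em J. Am. Statist. Assoc.}, 110:1412--21.
\bibitem[Moulton(2004)]{moulton} Moulton, L.~H. (2004). Covariate-based constrained randomization of group-randomized trials. {\em Clin. Trials}, 1:297--305.
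\bibitem[Schindl and Branson(2024)]{schindl} Schindl, K. and Branson, Z. (2024). A unified framework for rerandomization using quadratic forms. arXiv:2403.12815.
\bibitem[Spielman and Srivastava(2012)]{ss} Spielman, D.~A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. {\em Israel J. Math.}, 190:83--91.
\bibitem[Su and Ding(2021)]{su} Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. {\em J. R. Statist. Soc. B}, 83:994--1015.
\bibitem[Sudijono et~al.(2026)]{sudijono} Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\bibitem[Wang and Li(2022)]{wangli} Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. {\em Ann. Statist.}, 50:3439--65.
\end{thebibliography}

\appendix
\section{Proofs}

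\subsection{Regularity conditions}

Only Theorem~\ref{thm:clt} uses the following condition.

\begin{condition}\label{cond}
As $M\to\infty$: (i) $e_1$ converges to a point of $(0,1)$; (ii) $\sum_iv_iv_i^\T$ is invertible and $h=\max_iv_i^\T(\sum_lv_lv_l^\T)^{-1}v_i\to0$; (iii) $\rss_K>0$ and, for $z=0,1$,
\[
\sum_in_i^2\bar Y_i(z)^2=O(\rss_K),\qquad\max_in_i^2\bar Y_i(z)^2=o(\rss_K).
\]
\end{condition}

\subsection{Some preliminary results}

Part (ii) of the first lemma adapts the argument of \citet{godambe}. Design-unbiased means unbiased for every fixed table of potential outcomes.

\begin{lemma}\label{lem:lower}
Fix the covariates, a design and an estimator $\hat\tau$. Let $\eta_1,\ldots,\eta_M$ be independent, centered and finitely supported, and put $R=4N^{-2}\sum_in_i^2\var(\eta_i)$.
\begin{itemize}
\item[(i)] Let $Y_{ij}(z)=\eta_i+(z-1/2)\tau_i$, where the $\tau_i$ are uniform on $[-c,c]$ and independent of each other and of $\eta$. Then $\liminf_{c\to\infty}E(\hat\tau-\tau)^2\ge R$.
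\item[(ii)] If $\hat\tau$ is design-unbiased and $Y_{ij}(1)=Y_{ij}(0)=\eta_i$, then $E(\hat\tau-\tau)^2\ge R$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The data are equivalent to $s$ and $O_i=\tau_i+2s_i\eta_i$ $(i=1,\ldots,M)$, and the $\tau_i$ are independent given the data. Let $c_0$ bound all $|\eta_i|$. If $|O_i|\le c-2c_0$, the conditional law of $\eta_i$ equals its prior law, so $\var(\tau_i\mid\text{data})=4\var(\eta_i)$. This event has probability tending to one. Now use $E(\hat\tau-\tau)^2\ge E\{\var(\tau\mid\text{data})\}$.

(ii) After averaging out any auxiliary randomness, write $\hat\tau(Z,o)$ for the estimate when all units of cluster $i$ show the outcome $o_i$. For $\var(\eta_i)>0$, put $a_i(Z)=E\{\hat\tau(Z,\eta)\eta_i\mid Z\}/\var(\eta_i)$. Bessel's inequality gives
\[
E(\hat\tau^2)\ge\sum_iE\{a_i(Z)^2\}\var(\eta_i).
\]
Let $\eta'$ be an independent copy of $\eta$, and consider the table $Y_{ij}(1)=\eta_i$, $Y_{ij}(0)=\eta_i'$. Given $Z$, its observed vector has the law of $\eta$. Unbiasedness says that $E(\hat\tau\mid\eta,\eta')=\sum_ln_l(\eta_l-\eta_l')/N$. Multiplying by $\eta_i$, and then by $\eta_i'$, and taking expectations gives
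\[
E\{Z_ia_i(Z)\}=n_i/N,\qquad E\{(1-Z_i)a_i(Z)\}=-n_i/N.
\]
Thus $E\{s_ia_i(Z)\}=2n_i/N$, and $E\{a_i(Z)^2\}\ge4n_i^2/N^2$.
\end{proof}

The next lemma is a form of a result of \citet{bg}.

\begin{lemma}\label{lem:U}
If a subspace $\mathcal W\subset\mathbb R^m$ has dimension at least $m/2$, some $U\ne0$ satisfies \eqref{eq:U}.
\end{lemma}

\begin{proof}
Otherwise, the compact convex set of matrices $2\diag(U)-U$, with $U\succeq0$ of unit trace and range in $\mathcal W$, misses the positive semidefinite cone. Strict separation gives $Q\succeq0$ such that $u^\T Qu>2u^\T\diag(Q)u$ for all unit vectors $u\in\mathcal W$. Adding a small multiple of $I$, we may assume that $\diag(Q)$ is invertible. The correlation matrix of $Q$ then has at least $m/2$ eigenvalues greater than $2$, although its trace is $m$.
\end{proof}

Write the tiered design as $\mathrm ds=U(t)^{1/2}\,\mathrm dW$, where $W$ is a standard Brownian motion in $\mathbb R^M$. Let $m(t)$ be the number of undecided clusters, and let $\kappa_q$ be the first time at which $m(t)\le q$. These times are finite because $U\ne0$ in each round. After $\kappa_0$ we set $U=0$.

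\begin{lemma}\label{lem:charge}
If $c_1\ge\cdots\ge c_q\ge0$, then
\[
E\int_{\kappa_q}^{\kappa_0}c_{m(t)}\sum_in_i^2U_{ii}(t)\,\mathrm dt\le\sum_{m=1}^qn_m^2c_m .
\]
\end{lemma}

\begin{proof}
At time $\kappa_p$, at most $p$ clusters are undecided. By optional stopping,
\[
E\int_{\kappa_p}^{\kappa_0}\sum_in_i^2U_{ii}(t)\,\mathrm dt=E\sum_in_i^2\{1-s_i(\kappa_p)^2\}\le n_1^2+\cdots+n_p^2 .
\]
Set $c_{q+1}=0$, multiply by $c_p-c_{p+1}$, and sum over $p\le q$. For $\kappa_q\le t<\kappa_0$, the multipliers with $\kappa_p\le t$ add up to $c_{m(t)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov} and Corollary~\ref{cor:ridge}}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Fix a vector $a$. Let $s^t$ be the state after $t\le M$ steps, kept constant once the walk ends. At step $t$, let $L_t$ be the subspace $L$, let $r_t$ be the projection of the pivot's vector onto $L_t^\perp$, and let $\theta_t$ be the signed step length. Martingale differences are orthogonal, so
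\[
E\Bigl(a^\T\sum_is_ib_i\Bigr)^2=E\sum_t\theta_t^2(a^\T r_t)^2 .
\]
Both the pivot and $L_t$ are non-increasing in $t$. Call the steps with pivot $p$ phase $p$. If this phase occurs, let $F_p$ be the span of the vectors of the clusters undecided at its start. Then $F_p\subset\operatorname{span}(b_1,\ldots,b_p)$, and $F_p\subset L_t$ for every step $t$ of an earlier phase.

Define $G_{p,t}$ to be $\{0\}$ until phase $p$ starts, $F_p\cap L_t^\perp$ during the phase, and its last value afterwards. Let $c_{p,t}$ be the squared norm of the projection of $a$ onto $G_{p,t}$, with $c_{p,0}=0$. It is non-decreasing in $t$ and is known before step $t$. During phase $p$ we have $r_t\in G_{p,t}$, $\|r_t\|\le\ell_p$ and $\theta_t=s_p^t-s_p^{t-1}$. Hence
\begin{align*}
E\sum_{t\text{ in phase }p}\theta_t^2(a^\T r_t)^2
&\le\ell_p^2\,E\sum_{t=1}^Mc_{p,t}(s_p^t-s_p^{t-1})^2\\
&=\ell_p^2\,E\sum_{t=1}^M(c_{p,t}-c_{p,t-1})\{1-(s_p^{t-1})^2\}\le\ell_p^2\,E(c_{p,M}).
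\end{align*}
The equality follows by summation by parts, since $\sum_{t'\ge t}(s_p^{t'}-s_p^{t'-1})^2$ has conditional mean $1-(s_p^{t-1})^2$ before step $t$.

If $q<p$ and both phases occur, then $G_{q,M}\subset F_q\subset L_t$ for the last step $t$ of phase $p$. So $G_{q,M}$ is orthogonal to $G_{p,M}$. The spaces $G_{q,M}$ $(q\le p)$ are therefore orthogonal subspaces of the range of $\Pi_p$, and $\sum_{q\le p}c_{q,M}\le\|\Pi_pa\|^2$. Finally,
\[
\sum_q\ell_q^2c_{q,M}=\sum_p(\ell_p^2-\ell_{p+1}^2)\sum_{q\le p}c_{q,M}\le\sum_p(\ell_p^2-\ell_{p+1}^2)\|\Pi_pa\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
Here $\|b_i\|\le n_i$, and $a=(\phi^{-1/2}y,0)$ satisfies $a^\T b_i=n_iy_i$. Fix $p$ and $\beta$. Let $r_i=y_i-\bar x_i^\T\beta$ for $i\le p$ and $r_i=0$ otherwise. The vector $a'=(\phi^{-1/2}r,(1-\phi)^{-1/2}\beta)$ has the same inner products with $b_1,\ldots,b_p$ as $a$. So $\|\Pi_pa\|=\|\Pi_pa'\|\le\|a'\|$. Apply Theorem~\ref{thm:cov} and \eqref{eq:error}.
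\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Since $\Pi_p$ has rank at most $p$, we have $\tr(A\Pi_p)\le\lambda_1+\cdots+\lambda_p$. Theorem~\ref{thm:cov} with $\ell_i=n_i$ gives
\begin{equation}\label{eq:pair}
E(D^\T AD)\le\sum_p(n_p^2-n_{p+1}^2)\sum_{k\le p}\lambda_k=\sum_kn_k^2\lambda_k .
\end{equation}
In the model, $S=\beta^\T D+\sum_is_in_i\zeta_i$, and $s$ is independent of $(\beta,\zeta)$. The cross terms have mean zero, so $E(S^2)\le E(D^\T AD)+\sum_in_i^2\sigma_i^2$. This proves the upper bound.

Let $q_1,\ldots,q_K$ be orthonormal eigenvectors of $A$ for $\lambda_1,\ldots,\lambda_K$. Take $x_{ij}=q_i$ for $i\le K$ and $x_{ij}=0$ otherwise. Take $\beta=\sum_k\pm\lambda_k^{1/2}q_k$ and $\zeta_i=\pm\sigma_i$, with independent fair signs. The $y_i$ are then independent with variances $\lambda_i+\sigma_i^2$, and Lemma~\ref{lem:lower} gives both lower bounds. For these covariates, $D^\T AD=\sum_kn_k^2\lambda_k$ for every $s$. With \eqref{eq:pair}, this proves the last identity.
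\end{proof}

\subsection{Proof of Theorem~\ref{thm:tier}}

\begin{proof}
Let $S(t)=\sum_i\{s_i(t)-\mu\}n_iy_i$. Suppose $r_i=y_i-\bar x_{i,[k]}^\T\beta$ for some $\beta$. While $m(t)\ge2k$, \eqref{eq:U} gives
\begin{equation}\label{eq:qv}
\mathrm dS=\sum_in_ir_i\,\mathrm ds_i,\qquad\mathrm d\langle S\rangle\le2\sum_in_i^2r_i^2U_{ii}\,\mathrm dt .
\end{equation}

(i) At each time, use a residual attaining $\delta_k$ with $k=\lfloor m(t)/2\rfloor$. Lemma~\ref{lem:charge} with $c_m=\delta^2_{\lfloor m/2\rfloor}$ gives
\begin{equation}\label{eq:late}
E\{S-S(\kappa_q)\}^2\le2\Delta_q .
\end{equation}
Take $q=M$ and use \eqref{eq:error}.

(ii) Let $q=\max(2k-1,0)$. Before $\kappa_q$, use a residual attaining $\rss_k$. Since $E\int_0^{\kappa_0}U_{ii}\,\mathrm dt=1-\mu^2=4e_1e_0$, we get $E\{S(\kappa_q)^2\}\le8e_1e_0\rss_k$. Add \eqref{eq:late}, as the two increments are orthogonal.

(iii) For $a\in\mathbb R^M$, put $\Phi_i(s_i)=\log(\cosh2a_i+s_i\sinh2a_i)$, $\Phi=\sum_i\Phi_i$ and $g=\nabla\Phi$. Since $\Phi_i''=-g_i^2$, It\^o's formula shows that $e^{\Phi/2}$ has drift
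\[
\tfrac18e^{\Phi/2}\,g^\T\{U-2\diag(U)\}g\le0 .
\]
It is thus a bounded supermartingale. The function $\Phi_i(s_i)-2a_is_i$ vanishes at $\pm1$. It is nonnegative on $[-1,1]$ by concavity, and at most $2a_i^2$ by Hoeffding's lemma. For stopping times $\rho\le\rho'$, it follows that
\begin{equation}\label{eq:mgf}
E\bigl[e^{a^\T\{s(\rho')-s(\rho)\}}\bigm|\text{history at }\rho\bigr]\le\exp\Bigl(\sum_{i\text{ undecided at }\rho}a_i^2\Bigr).
\end{equation}

For integers $l$, the nonempty sets $J_l=\{1\le m\le M:2^{l-1}<c_m\le2^l\}$ are disjoint intervals. While $m(t)\in J_l$, use in \eqref{eq:qv} the residual attaining $\delta_k$ for $k=\lfloor\min J_l/2\rfloor$; it has $r_i^2\le2^l$. While $c_{m(t)}=0$, the process $S(t)$ is constant. Applying \eqref{eq:mgf} to these periods in turn gives, for real $\lambda$,
\[
\log E(e^{\lambda S})\le\lambda^2\sum_{l:J_l\ne\emptyset}2^l\sum_{i\le\max J_l}n_i^2\le4\lambda^2\sum_in_i^2c_i=4\lambda^2\Delta_M .
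\]
The second inequality holds because $i\le\max J_l$ implies $2^l<2c_i$, and such powers of two sum to at most $4c_i$. If $\Delta_M=0$, then $S=0$. Otherwise Chernoff's bound gives $\pr(|S|>x)\le2\exp\{-x^2/(16\Delta_M)\}$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt} and Corollary~\ref{cor:haj}}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Each $k\ge0$ equals $\lfloor m/2\rfloor$ for at most two positive integers $m$, and these satisfy $m\ge k+1$. So, for any nonnegative sequence $a_k$,
\begin{equation}\label{eq:halve}
\sum_{m\ge1}n_m^2a_{\lfloor m/2\rfloor}\le2\sum_{k\ge1}n_k^2a_{k-1}.
\end{equation}
Theorem~\ref{thm:tier}(i) now gives $\var(\tauht)\le8\Delta_M/N^2\le4B(\varepsilon)$.

For the lower bounds, let covariate $k$ be the indicator of cluster $k$, and let $\eta_i=\pm\varepsilon_{i-1}$ with independent fair signs. If $y=\eta$ and $k\le K$, the first $k$ covariates fit the first $k$ clusters exactly, so $\delta_k\le\varepsilon_k$. Both priors of Lemma~\ref{lem:lower} are therefore supported on $\mathcal F(\varepsilon)$, and $R=B(\varepsilon)$.
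\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haj}]
While $m(t)\ge2$, the sum $\sum_i(s_i+1)/2$ stays at the integer $e_1M$. A round therefore cannot end with exactly one undecided cluster, and the sum never changes.

Let $N_1=\sum_iZ_in_i$, and let $\hat Y_z$ be the mean outcome in arm $z$. Then
\[
\tauht-\tauhaj=(e_0\hat Y_1+e_1\hat Y_0)\,\frac{N_1-e_1N}{e_1e_0N}.
\]
The first factor is at most $\max_{i,z}|\bar Y_i(z)|$ in absolute value. The second is the error \eqref{eq:error} for $y_i\equiv1$. For that outcome $\delta_0=1$ and $\delta_2=0$, so $\Delta_M\le3n_1^2$. Apply Theorem~\ref{thm:tier}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

We use the following case of the restricted invertibility theorem of \citet{ss}, obtained with the identity operator and $\epsilon=1/2$.

\begin{lemma}\label{lem:ri}
Suppose finitely many vectors in $\mathbb R^{4q}$ have the same squared norm $H>0$, and their outer products sum to a multiple of $I$. Then some $q$ of them have Gram matrix at least $(H/4)I$.
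\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The middle inequality is immediate. For the upper bound, the imbalance $D_l(t)$ does not move while $l\le\lfloor m(t)/2\rfloor$, and always $\mathrm d\langle D_l\rangle\le2\sum_in_i^2\bar x_{il}^2U_{ii}\,\mathrm dt$. By convexity, $\sum_{l\ge k}w_l\bar x_{il}^2\le d_k$. Hence
\[
\sum_lw_l\,\mathrm d\langle D_l\rangle\le2d_{\lfloor m(t)/2\rfloor+1}\sum_in_i^2U_{ii}\,\mathrm dt .
\]
Lemma~\ref{lem:charge} and \eqref{eq:halve} give the upper bound.

For the lower bound, let $\xi$ range over the nonnegative, non-increasing vectors in $\mathcal X$, padded with zeros. Define
\[
H_k=\max_\xi\sum_{l\le k}\xi_l^2,\qquad T_k=\max_\xi\sum_{l>k}w_l\xi_l^2 .
\]
Monotonicity of $\xi$ gives $H_{4k}\le4H_k$, and rearrangement gives
\begin{equation}\label{eq:split}
d_k\le\max_\xi\sum_{l\ge1}w_{k-1+l}\xi_l^2\le w_kH_k+T_k .
\end{equation}
We use three configurations, in each of which the units of a cluster share one covariate vector. Unspecified coordinates are zero. Let $\mathcal B_a=\{2^a,\ldots,2^{a+1}-1\}$ for $a\ge0$.

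First, give cluster $1$ a vector attaining $d_1$. This shows that $I^*\ge n_1^2d_1$.

Second, let $\xi^{(m)}$ attain $T_{8m}$. On each block $\mathcal B_a\subset\{1,\ldots,K\}$ with $2^a\ge m$, give cluster $m$ the $m$th row of a Hadamard matrix of order $2^a$, multiplied by $\xi^{(m)}_{2^{a+1}-1}$. The resulting vector is dominated coordinatewise by $\xi^{(m)}$, so it lies in $\mathcal X$. The rows are orthogonal, so for every $s$,
\begin{align*}
\sum_{l\in\mathcal B_a}w_lD_l^2
&\ge2^aw_{2^{a+1}-1}\sum_{m\le2^a}n_m^2\bigl(\xi^{(m)}_{2^{a+1}-1}\bigr)^2\\
&\ge\frac12\sum_{m\le2^a}n_m^2\sum_{l\in\mathcal B_{a+1}}w_l\bigl(\xi_l^{(m)}\bigr)^2 .
\end{align*}
If $\mathcal B_a$ extends beyond $K$, the right-hand sides vanish. The blocks $\mathcal B_{a+1}$ with $2^a\ge m$ cover all $l\ge4m$. Summing over $a$ gives $I^*\ge\frac12\sum_mn_m^2T_{8m}$.

Third, for each $a$ with $2^{a+3}\le K$, take the first $2^{a+2}$ coordinates of a vector attaining $H_{2^{a+2}}$. Place them on $\mathcal B_{a+2}$ in all orders and with all signs. These vectors lie in $\mathcal X$, and they satisfy the hypothesis of Lemma~\ref{lem:ri} except in the trivial case $\mathcal X=\{0\}$. Give the $2^a$ selected vectors to the clusters $m\in\mathcal B_a$. For every $s$,
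\[
\sum_{l\in\mathcal B_{a+2}}w_lD_l^2\ge\frac14w_{2^{a+3}}H_{2^{a+2}}\sum_{m\in\mathcal B_a}n_m^2\ge\frac1{16}\sum_{m\in\mathcal B_a}n_m^2w_{8m}H_{8m},
\]
because $2^{a+3}\le8m<2^{a+4}$. The remaining clusters have $w_{8m}=0$. Thus $I^*\ge\frac1{16}\sum_mn_m^2w_{8m}H_{8m}$.

By \eqref{eq:split}, $\sum_mn_m^2d_{8m}\le18I^*$. Since $n_k$ and $d_k$ are non-increasing,
\[
\sum_kn_k^2d_k\le7n_1^2d_1+8\sum_{m\ge1}n_m^2d_{8m}\le151I^* .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
(i) Orthogonality gives $\sum_k(\sum_is_i\bar x_{ik})^2=M^2$ for every $s$, so $\sum_kV_k=4$. Both claims follow, the second because $\sum_k4k/M^2=2(M+1)/M$.

(ii) Since $\binom M{M/2}\ge2^M/(2M)^{1/2}$, the design has density at most $e^{K/12}$ relative to independent fair signs. Let $X_k$ be $K/M$ times the squared sum of the $s_i$ in stratum $k$. Under fair signs, the $X_k$ are independent with mean $1$ and second moment at most $3$. So $e^{-X_k/3}$ has mean at most $1-1/3+1/6\le e^{-1/6}$. Under the design, therefore,
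\[
E\exp\Bigl(-\sum_kX_k/3\Bigr)\le e^{-K/12},
\]
and Jensen's inequality gives $E(\sum_kX_k)\ge K/4$. Averaged over independent fair signs for the stratum outcomes, the mean squared error is $4E(\sum_kX_k)/(MK)\ge1/M$. For the tiered design, $\delta_0=1$ and $\delta_K=0$, so Theorem~\ref{thm:tier}(i) gives the bound $8(2K-1)/M^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Put $q_i=(\sum_lv_lv_l^\T)^{-1/2}v_i$, so that $\sum_iq_iq_i^\T=I$ and $\|q_i\|^2\le h$. Rescale the outcomes so that $\rss_K=1$. Write $n_iy_i=q_i^\T\beta+r_i$, where $\sum_iq_ir_i=0$ and $\sum_ir_i^2=1$. By Condition~\ref{cond}, $\|\beta\|=O(1)$ and $\max_i|r_i|\to0$.

The design depends on the clusters only through their totals. So \eqref{eq:late} also applies with unit sizes, covariates $v_i$ and outcomes $q_i^\T\beta$. It gives $\var(\sum_is_iq_i^\T\beta)\le4Kh\|\beta\|^2\to0$. We treat $\sum_i(s_i-\mu)r_i$ by coupling the design with independent assignments. Let $\rho_i$ be the time at which cluster $i$ is decided. Let $\rho_i'$ be the exit time of $\mu+W_i$ from $(-1,1)$, and put $s_i'(t)=\mu+W_i(t\wedge\rho_i')$. Fix $T>0$.

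\emph{Step 1: the design uses the projector until time $T$.} Choose $\gamma,c>0$ such that, for large $M$, the independent events
\[
C_i=\Bigl\{\sup_{t\le T}|\mu+W_i(t)|\le1-\gamma\Bigr\}
\]
have probability at least $2c$. Put $G(t)=\sum_i1(\rho_i>t)q_iq_i^\T$. Let $\omega$ be the minimum of $T$ and the first time at which $G(t)$ has an eigenvalue below $c$.

Before $\omega$, let $P(t)$ be the hat matrix of the undecided rows $q_i^\T$, padded with zeros. Its diagonal entries are at most $h/c\le1/2$ for large $M$, and they sum to $K$, so $m(t)\ge2K$. Hence $U(t)$ is the projector $\diag\{1(\rho_i>t)\}-P(t)$. For $t\le\omega$,
\[
s_i(t)=\mu+W_i(t\wedge\rho_i)-R_i(t),\qquad R(t)=\int_0^{t\wedge\omega}P\,\mathrm dW .
\]
Doob's inequality gives $E(\sup_tR_i^2)\le4hT/c\to0$, uniformly in $i$. If $C_i$ occurs and $\sup_t|R_i|<\gamma$, then $\rho_i>\omega$. Therefore
\[
G(\omega)\succeq\sum_i1(C_i)q_iq_i^\T-\sum_i1\Bigl(\sup_t|R_i|\ge\gamma\Bigr)q_iq_i^\T .
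\]
The first sum has mean at least $2cI$, and its entries have variances at most $Kh$. The expected trace of the second sum tends to zero. If $\omega<T$, right-continuity shows that $G(\omega)$ has an eigenvalue at most $c$. Hence $\pr(\omega<T)\to0$.

\emph{Step 2: the two processes stay close.} Fix $0<t\le T$ and $\gamma'>0$. Suppose $\omega=T$ and $\sup|R_i|<\gamma'$. Then $1(\rho_i>t)$ and $1(\rho_i'>t)$ can differ only if $\sup_{t'\le t}|\mu+W_i(t')|$ is within $\gamma'$ of $1$. This supremum has no atom at $1$, and $\mu$ converges. Letting $M\to\infty$ and then $\gamma'\to0$ gives
\[
\pi(t):=\max_i\pr\{1(\rho_i>t)\ne1(\rho_i'>t)\}\to0 .
\]
The vector $\sum_i1(\rho_i'>t)q_ir_i$ has mean zero and expected squared norm at most $h$. Replacing $\rho_i'$ by $\rho_i$ changes it by at most $K^{1/2}\pi(t)$ in expected norm. For $t<\omega$,
\[
\|P(t)r\|^2\le\min\Bigl\{1,\ c^{-1}\Bigl\|\sum_i1(\rho_i>t)q_ir_i\Bigr\|^2\Bigr\},
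\]
so $E\{1(t<\omega)\|P(t)r\|^2\}\to0$. The It\^o isometry and dominated convergence yield
\[
E[r^\T\{s(\omega)-s'(\omega)\}]^2\le2\int_0^T\bigl[\pi(t)+E\{1(t<\omega)\|P(t)r\|^2\}\bigr]\mathrm dt\to0 .
\]
Thus $r^\T\{s(T)-s'(T)\}=o_{\textnormal p}(1)$.

\emph{Step 3: the remaining time is negligible.} We have $\pr(\rho_i'>T)\le E(\rho_i')/T\le1/T$. By \eqref{eq:U},
\[
E[r^\T\{s(\infty)-s(T)\}]^2\le2\sum_ir_i^2\pr(\rho_i>T)\le2/T+2\pi(T),
\]
and the corresponding quantity for $s'$ is at most $1/T$. Letting $M\to\infty$ and then $T\to\infty$ gives $r^\T\{s(\infty)-s'(\infty)\}=o_{\textnormal p}(1)$. The $s_i'(\infty)$ are independent signs with mean $\mu$. By Lindeberg's theorem, $S/(4e_1e_0)^{1/2}$ is asymptotically standard normal, and \eqref{eq:error} gives the first claim.

\emph{Step 4: variance estimation.} Let $r_i(z)$ be the residuals of $n_i\bar Y_i(z)$ on $q_i$, fitted over all clusters. Then $\sum_ir_i(z)^2=O(1)$ and $\max_i|r_i(z)|\to0$. Theorem~\ref{thm:tier}(ii) with $k=0$ gives $\var(\sum_iZ_ia_i)\le2e_1e_0\sum_ia_i^2$ for every fixed $a$. By Chebyshev's inequality, the sums over arm $z$ of $q_iq_i^\T$, $q_ir_i(z)$ and $r_i(z)^2$ are within $o_{\textnormal p}(1)$ of $e_zI$, $0$ and $e_z\sum_ir_i(z)^2$, respectively. Hence
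\[
e_1e_0N^2\hat V=\sum_i\{e_0r_i(1)^2+e_1r_i(0)^2\}+o_{\textnormal p}(1).
\]
Since $r_i=e_0r_i(1)+e_1r_i(0)$, convexity shows that the sum is at least $\sum_ir_i^2=e_1e_0N^2V$.
\end{proof}

\end{document}
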